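# The Critical Cyber Degree of One-to-One Self-Healing Interdependent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Behfarnia and Eslami model a cyber network that heals failures while they spread through a physical network, and they optimize the two degree distributions by density evolution. We ask how much more is possible when the cyber links are chosen with knowledge of the physical network. We treat their one-to-one model with independent initial failures, no lost messages, maximum physical degree $\Delta\ge3$, and a fixed number $\tau$ of contagion slots per healing step. Every large connected physical network has a cyber network of maximum degree at most $(\Delta-1)^\tau+1$ that, with high probability, heals a disturbance of any fixed density below one. This degree is exactly optimal on random regular networks when contagion is certain. In that case, for $\tau=1$, the best tolerable density jumps from $\Theta(\ln\Delta/\Delta)$ to $1$ as the cyber degree rises from $\Delta-1$ to $\Delta$. For a fixed positive contagion probability and large $\Delta$, the degree is optimal to within two. For bounded-degree planar networks, a suitably ordered cyber ring heals every fixed density below one, for any fixed delay. All of these results concern the failure process itself and use no independence approximation.

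## I. Introduction

In a self-healing cyber-physical system, two processes compete. Failures move along physical links, and the information needed to repair them moves along cyber links. A designer usually inherits the physical network but has some freedom in building the cyber network. It is therefore natural to ask how many links a cyber node needs for repair to win.

Behfarnia and Eslami [1], [2] describe this competition by a density evolution equation and maximize the tolerable initial disturbance over degree distributions. Suppose the coupling is one-to-one, the physical degree is $\Delta$, the contagion probability is $p$, and cyber degrees are at most $D$. Their equation then never certifies a disturbance larger than $\ln(D+1)/(p\Delta)$, as we check in Section III. Two questions remain:

- Is this a limit of the system, or only of designs specified by degree distributions?
- What is the smallest cyber degree at which a random disturbance of any density below one can be healed?

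We study both questions for one-to-one coupling with no lost messages and $\tau$ contagion slots per healing step. The parameters $\Delta\ge3$ and $\tau$ are fixed as the number of nodes $n$ grows. Our results are as follows.

- For every connected physical network of maximum degree $\Delta$, we construct a cyber network of maximum degree at most $(\Delta-1)^\tau+1$ with $n+o(n)$ links. With high probability it heals any fixed density below one in $O(\ln^2n)$ rounds, for every $p$.
- For $p=1$, no cyber network of smaller maximum degree does this on a random $\Delta$-regular network. For fixed $p\in(0,1)$ and large $\Delta$, the degree can be lowered by at most two.
- On random regular networks with $\tau=1$, fixed $p>0$ and large $\Delta$, we determine the best threshold for $12\le D\le(1-\delta)\Delta$, where $\delta>0$ is fixed. It is $(\ln D+O(\ln\ln\Delta))/(p\Delta)$. In this range, design cannot substantially beat the bound above.
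- For planar physical networks of bounded degree, cyber degree two suffices for every fixed $\tau$ and every fixed density below one. Degree one does not.

Section II reviews earlier work, and Section III defines the model. Section IV gives a small example. Section V states the theorems, Section VI compares them numerically with density evolution, and Section VII concludes. The proofs are in the Appendix.

## II. Related Work

The one-to-one model of interdependence is due to Buldyrev et al. [3]. Parshani et al. [4] found that similarity between the layers improves robustness, and Yağan et al. [5] optimized the allocation of interlinks when the topology is unknown. Stippinger and Kertész [6] added healing through the formation of new links. These works measure a surviving giant component. The closest works to ours are [1] and [2], which introduced the contagion and healing rules used here and analyzed them on random layers.

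A second line of work removes an epidemic from a single graph. Drakopoulos et al. [7] cure nodes along an ordering with small cuts. Graph searching [8] and firefighting [9] use related sweeps, and Enright et al. [10] study firefighting in which the defence also spreads. We borrow the idea of a sweep from this literature. There, a controller chooses where to act at each step. Here, the sweep must be wired in advance into a graph of bounded degree, and it must start from whichever nodes happen to survive.

Two further ideas are borrowed. Growth from a rare favorable region is the nucleation mechanism of bootstrap percolation [11]. The small-set expansion of random regular graphs is standard [12], and we reprove the forms we need. To our knowledge, the critical degree, the converse over all cyber networks, and the ring construction are new.

## III. Problem Formulation and Modeling

### A. Network Model

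Each physical node has its own cyber node. The physical network $G$ and the cyber network $H$ are therefore undirected graphs on one set $V$ of $n$ nodes. Their maximum degrees are at most $\Delta$ and $D$, respectively. We write $N_H[X]$ for $X$ together with its $H$-neighbors, and $B(X)$ for the set of nodes within $G$-distance $\tau$ of $X$. For $\Delta\ge3$, put

$$b=(\Delta-1)^\tau,\qquad \beta=1+\frac{\Delta(b-1)}{\Delta-2}.$$

Then $|B(v)|\le\beta$ and $b\le\beta\le3b$. The abbreviation w.h.p. means with probability tending to one as $n\to\infty$.

The model in [1] also lets a cyber node supervise $a\ge2$ physical nodes, and heal one of them if it is the only failed one. Two initial failures under one cyber node are then permanent. Complete healing of a disturbance of density $\epsilon$ thus has probability at most $(1-\epsilon^2)^{n/a}$. Density evolution does not record this persistence. So one-to-one coupling is the only case of that model in which a fixed positive density can be completely healed w.h.p.

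### B. Initial Disturbance, Contagion, and Healing

Each node initially fails independently with probability $\epsilon$, leaving a healthy set $S_0$. Round $t\ge1$ has two phases.

- **Contagion.** In each of $\tau$ slots, every node that is failed at the start of the slot fails each healthy $G$-neighbor independently with probability $p$. The nodes still healthy after these slots are the *survivors* $I_t$.
- **Healing.** A failed node is healed if it has a surviving cyber neighbor. Thus $S_t=N_H[I_t]$.

The system *heals* if $S_t=V$ for some $t$. A set is *intact* if it is contained in $S_0$. For every $p$,

$$B(v)\subseteq S_{t-1}\quad\Longrightarrow\quad v\in I_t, \tag{1}$$

and for $p=1$ the converse also holds.

For $\tau=1$, these are the rules behind Theorem 1 of [1] with $a=1$ and no missing messages. Larger $\tau$ models a slow cyber response. It differs from the delayed recursion in Theorem 5 of [1], which also allows reinfection during the healing slot.

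### C. Thresholds

For physical and cyber degree distributions $\lambda$ and $\rho$, the density evolution equation of [1] becomes

$$x_0=\epsilon,\qquad x_l=y\rho(y),\qquad y=1-(1-x_{l-1})\lambda(1-px_{l-1}). \tag{2}$$

If $\lambda(z)=z^\Delta$ and cyber degrees are at most $D$, then $x_l\ge y^{D+1}$. Hence

$$1-x_l\le(D+1)(1-px_{l-1})^\Delta(1-x_{l-1}).$$

So (2) predicts collapse for every such $\rho$ once $\epsilon>\ln(D+1)/(p\Delta)$.

To define the true optimum, let $G$ be a uniformly random $\Delta$-regular graph. Let $\epsilon^*(D)$ be the supremum of those $\epsilon$ for which

$$\max_H\Pr\{\text{the system heals}\mid G,H\}\to1\quad\text{in probability},$$

where $H$ ranges over all graphs of maximum degree at most $D$. The *critical cyber degree* is the least $D$ with $\epsilon^*(D)=1$. In statements about large $\Delta$, the limit in $n$ is taken first.

## IV. An Example with Two Rings

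Let $G$ be the ring on $\mathbb Z_n$ with $n$ odd, and let $p=\tau=1$. If $H$ is also a ring, (2) has a fixed point at the root $0.3177\ldots$ of $x=(1-x)^3$. It therefore predicts no healing above that density.

First take $H=G$. All cyber neighbors of an initially failed node fail before they can help it. In fact $S_t=S_1$ for every $t\ge1$, so the system freezes.

Now let $H$ join $i$ to $i\pm2$, which is again a ring. If $I_t$ contains an interval $[i,j]$ with $j>i$, then $S_t$ contains $[i-2,j+2]$ and $I_{t+1}$ contains $[i-1,j+1]$. Four consecutive healthy nodes therefore heal everything, and they exist w.h.p. for each $\epsilon<1$.

The two designs have the same degree distribution. The second works because the cyber links of a healthy region cover its physical boundary and reach slightly beyond it. This is harder to arrange in a general network, where the boundary grows with the region.

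## V. Analysis of Designed Cyber Networks

### A. A Design for Every Physical Network

**Theorem 1.** *Fix $\Delta\ge3$ and $\tau\ge1$. For large $n$, every connected $G$ of maximum degree at most $\Delta$ has a cyber network $H$ with maximum degree at most $(\Delta-1)^\tau+1$ and at most $n+O(n/\ln n)$ links, such that the following holds for every $p\in[0,1]$ and every fixed $\epsilon<1$. The system heals with probability $1-e^{-\Omega(n/\ln n)}$, and it heals within $O(\ln^2n)$ rounds w.h.p. The graph $H$ does not depend on $p$ or $\epsilon$, and it can be computed in polynomial time.*

Adding a node to a connected surviving region requires up to $b$ further nodes to be kept healthy. The added node spends one cyber link on being healed and has $b$ left, so the budget balances exactly. A surplus is needed to restart destroyed regions. We obtain it from short cycles and low-degree nodes of $G$.

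The number of links is asymptotically optimal for $\epsilon>0$. A graph with at most $(1-\delta)n$ links has at least $\delta n/2$ components of size at most $2/\delta$. W.h.p. one of them fails entirely and is never healed.

### B. A Matching Lower Bound

**Theorem 2.** *Fix $\tau\ge1$.*

*(a) If $p=1$, $\Delta\ge3$ and $D\le(\Delta-1)^\tau$, then $\epsilon^*(D)<1$ and*

$$\epsilon^*(D)\le\frac{7\tau\ln(15\Delta)}{\Delta-1}.$$

*(b) Fix $p\in(0,1)$. If $\Delta$ is large enough and $D\le(\Delta-1)^\tau-2$, then $\epsilon^*(D)<1$. If also $\tau=1$, then $\epsilon^*(D)\le7\ln\Delta/(p\Delta)$.*

Random $\Delta$-regular graphs with $\Delta\ge3$ are connected w.h.p. [13]. Theorems 1 and 2 therefore show that, for $p=1$, the critical cyber degree is exactly

$$(\Delta-1)^\tau+1.$$

In particular, the degree that a design must have grows exponentially with the delay.

### C. The Optimum Below the Critical Degree

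**Theorem 3.** *Let $\tau=1$, and fix $p\in(0,1]$ and $\delta\in(0,1)$. There is a constant $C$ such that, for large $\Delta$ and $12\le D\le(1-\delta)\Delta$,*

$$\frac{\ln D-\ln\ln\Delta-4}{p\Delta}\le\epsilon^*(D)\le\frac{\ln D+C}{p\Delta}.$$

*The lower bound holds for all $12\le D\le\Delta$, using a random cyber network that is independent of $G$.*

The bounds agree to first order when $\ln D/\ln\ln\Delta\to\infty$. In that range, knowledge of $G$ gives no first-order gain. For $p=\tau=1$, the three theorems together give

$$\epsilon^*(\Delta-1)=\Theta\!\left(\frac{\ln\Delta}{\Delta}\right),\qquad \epsilon^*(\Delta)=1.$$

### D. Planar Physical Networks

Theorem 2 relies on expansion. Networks with small separators behave very differently. Say that $G$ has *$(C_0,\alpha)$-bisections* if every $P\subseteq V$ splits into parts of sizes $\lfloor|P|/2\rfloor$ and $\lceil|P|/2\rceil$ that are joined by at most $C_0|P|^\alpha$ edges.

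Lipton and Tarjan [14] showed that a planar graph on $k$ nodes has a set of $O(\sqrt k)$ nodes whose removal leaves two nonadjacent parts of size at most $k/2$. Distributing the separator between the parts shows that bounded-degree planar graphs have such bisections with $\alpha=1/2$.

**Theorem 4.** *Fix $\Delta$, $\tau$, $C_0$ and $\alpha\in[1/2,1)$. Let $G$ have maximum degree at most $\Delta$ and $(C_0,\alpha)$-bisections. There is a cyber network consisting of a single ring through all $n$ nodes such that, for every $p\in[0,1]$ and every fixed $\epsilon<1$, the system heals w.h.p. In particular, this holds for planar $G$ of bounded degree.*

Degree one fails by the component argument after Theorem 1. Degree two is delicate, because a surviving arc of the ring heals only two further nodes however long it is. To guard a growing physical boundary, the healthy region must keep acquiring new arcs. The proof obtains them from small pockets of nodes that survive by themselves until the region reaches them.

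## VI. Numerical Comparison

Take $p=\tau=1$ and $D=\Delta$. Since the map in (2) is increasing and $x_l\ge y^{\Delta+1}$, its threshold is at most the root of $x=(1-x)^{\Delta+1}$ for every $\rho$. Table I compares this root with the true optimum. It also lists the critical degrees for $p=1$. The entries are evaluations of formulas, and no simulation is involved.

**Table I.** Random $\Delta$-regular physical networks with $p=1$.

| $\Delta$ | Bound on the threshold of (2), $D=\Delta$ | $\epsilon^*(\Delta)$, $\tau=1$ | Critical degree for $\tau=1,2,3$ |
|---|---|---|---|
| 3 | 0.2755 | 1 | 3, 5, 9 |
| 4 | 0.2451 | 1 | 4, 10, 28 |
| 5 | 0.2219 | 1 | 5, 17, 65 |
| 9 | 0.1649 | 1 | 9, 65, 513 |

## VII. Conclusion

In the one-to-one model, $(\Delta-1)^\tau+1$ is the least cyber degree that suffices for all large connected physical networks of maximum degree $\Delta$, all contagion probabilities, and all fixed disturbance densities below one. For bounded-degree planar networks the corresponding degree is two. Degree distributions reveal neither fact.

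The designs use knowledge of $G$, reliable messages, and cyber links of unrestricted length. We make no claim about targeted attacks. The exact critical degree for a given $p<1$ remains open, although Theorems 1 and 2 confine it to three values when $\Delta$ is large.

## VIII. Appendix

Write $e(X)$ for the number of $G$-edges inside $X$, $\partial X$ for the number leaving $X$, and $d_X(v)$ for the number of $G$-neighbors of $v$ in $X$. In both constructions, nodes are given *ports*. To *serve* a node is to join it by a cyber link to the owner of an unused port, which uses up that port.

### A. Proof of Theorem 1

**Counting balls.** Suppose $v$ has a neighbor $x\in X$. Every node of $B(v)\setminus B(X)$ ends a path of length exactly $\tau$ from $v$ whose first edge is not $vx$. Hence

$$|B(X\cup\{v\})\setminus B(X)|\le b. \tag{3}$$

Since $\beta\le3b$, a connected set $X$ of $k$ nodes has $|B(X)|\le b(k+2)$.

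Next, at most $(\Delta-1)^{i-1}\partial Y$ nodes are at distance $i\ge1$ from a set $Y$. Summing over $i\le\tau$ gives

$$\partial Y\le(\Delta-2)|Y|-1\quad\Longrightarrow\quad|B(Y)|\le b|Y|-1. \tag{4}$$

**Lemma 1.** *There are $\Omega(n/\ln n)$ connected sets $Y$, called pieces, such that $|Y|=O(\ln n)$, $|B(Y)|\le b|Y|-1$, and the sets $B(Y)$ are pairwise disjoint.*

*Proof.* It suffices to find one piece in any set $W$ with $|W|\ge6n/7$. We can then choose pieces greedily, each time excluding the $O(\ln n)$ nodes within distance $2\tau$ of the new piece.

Define the weight

$$\omega(Y)=\Delta|Y|-\partial Y=2e(Y)+\sum_{v\in Y}(\Delta-\deg v).$$

We have $\partial W\le\Delta|V\setminus W|\le\Delta|W|/6$, so $\omega(W)\ge5|W|/2$.

Partition $W$ into clusters as follows. In the graph induced by the unassigned nodes of $W$, grow a breadth-first ball $Y$ until its next layer has fewer than $|Y|/(8\Delta)$ nodes. Make $Y$ a cluster and repeat. Each cluster has radius $O(\ln n)$, and at most $|W|/8$ edges join different clusters. The cluster weights sum to at least $9|W|/4$, so some cluster has $\omega(Y)\ge2|Y|+1$.

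The breadth-first tree of this cluster contributes $2|Y|-2$ to its weight. Its non-tree edges and its nodes of degree less than $\Delta$ contribute at least $3$. Choose at most three of these edges and nodes with total contribution at least $3$. Let $Y'$ be the union of the tree paths from the root to the chosen nodes and edge endpoints. Then $Y'$ is connected, $|Y'|=O(\ln n)$, and $\omega(Y')\ge2|Y'|+1$. Now apply (4). ∎

**Construction.** List each piece so that its initial segments are connected. If $X$ consists of the first $k$ nodes of any concatenation of these lists, then

$$|B(X)|\le b(k+2), \tag{5}$$

because at most one piece is incomplete.

Put $s=5b$. Form $K=\Theta(n/\ln n)$ disjoint groups of $s+2bs$ pieces each, indexed cyclically. In group $i$, let the *seed* $A_i$ be the first $s$ nodes in the concatenation of the first $s$ pieces. Let $Y_i=\{y_1,\dots,y_m\}$ be the concatenation of the other $2bs$ pieces, where $m=O(\ln n)$ depends on $i$. Then $|B(Y_i)|\le bm-2bs$. Put $X_i=A_i\cup Y_i$ and $X=\bigcup_iX_i$.

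Give $b-1$ ports to each node of $\bigcup_i(B(A_i)\setminus A_i)$, and $b$ ports to every other node. All nodes of $X$ have $b$ ports. Build $H$ in four steps.

1. *Holding.* Serve $B(A_i)\setminus A_i$ from $A_i$. By (5), this uses at most $b(s+2)-s=bs-3b$ ports.

2. *Growth.* For $j=1,\dots,m$, serve $B(\{y_1,\dots,y_j\})\setminus B(\{y_1,\dots,y_{j-1}\})$ from $A_i\cup\{y_1,\dots,y_{j-1}\}$. By (5), the demand so far, including holding, is at most $bs-3b+b(j+2)=b(s+j-1)$. This equals the number of ports in the serving set.

3. *Restart.* Serve all of $B(A_{i+1})$ from $X_i$. The total demand on $X_i$ is now at most
$$(bs-3b)+(bm-2bs)+b(s+2)=bm-b.$$
At least $bs+b$ ports of $X_i$ remain unused.

4. *Sweep.* Since $G$ is connected, we can list $V\setminus X$ as $v_1,v_2,\dots$ so that each node has a neighbor in $X$ or earlier in the list. Let $V_j=X\cup\{v_1,\dots,v_j\}$, with $V_j=X$ for $j\le0$. For each $j$ in turn, serve $B(V_j)\setminus B(V_{j-1})$ from $V_{j-K}$. By (3), the demand of the sweep through step $j$ is at most $bj$. Fewer than $Kbs$ nodes have only $b-1$ ports, so the supply is at least
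$$K(bs+b)+b\max(j-K,0)-Kbs\ge bj.$$

Nodes with $b-1$ ports are served twice, and all other nodes are served once. Hence $H$ has maximum degree at most $b+1$ and at most $n+Kbs$ links. Every step takes polynomial time.

**Healing.** Suppose $B(A_i)\subseteq S_t$. Since $B(A_i)\subseteq N_H[A_i]$, (1) shows that $A_i$ survives every later round. By the growth links and induction, $y_j$ survives every round from $t+j+1$ on. The restart links then give $B(A_{i+1})\subseteq S_{t+m+1}$.

One intact set $B(A_i)$ therefore makes all of $X$ survive from some round on. Also $B(V_{j+K})\subseteq N_H[V_j]$ for $j\ge0$, where $V_j=V$ beyond the end of the list. So the system heals within $O(n/K)=O(\ln n)$ further rounds.

The sets $B(A_i)$ are intact independently, each with probability at least $r=(1-\epsilon)^{b(s+2)}$. The probability that none is intact is at most $e^{-rK}$. With probability at least $1-1/n$, every $\lceil2\ln n/r\rceil$ consecutive groups include an intact one. In that case healing takes $O(\ln^2n)$ rounds. ∎

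### B. Proof of Theorem 2

We generate $G$ by the pairing model, in which each node has $\Delta$ points and the points are matched uniformly at random. For fixed $\Delta$, events that hold w.h.p. in this model hold w.h.p. for the random regular graph. Moreover, w.h.p. all but $o(n)$ nodes have $|B(v)|=\beta$ [13]. Put

$$\eta=\frac1{4\tau(\Delta-1)^{\tau-1}},\qquad\kappa=\Delta-1-2\eta,\qquad\sigma=(15\Delta)^{-1-1/\eta}.$$

By Bernoulli's inequality, $\kappa^\tau\ge b-1/2$.

**Lemma 2.** *W.h.p., every set $S$ with $|S|\le\sigma n$ satisfies*

$$\sum_{v\in S}\max\{d_S(v)-1-2\eta,\,0\}\le|S|. \tag{6}$$

*Proof.* A given set of $s\le\sigma n$ nodes spans at least $k=\lceil(1+\eta)s\rceil$ edges with probability at most

$$\frac{(\Delta s)^{2k}}{2^kk!}\Big(\frac2{\Delta n}\Big)^k\le\Big(\frac{e\Delta s}n\Big)^{(1+\eta)s}.$$

Multiplying by $(en/s)^s$ gives $[e^2\Delta(e\Delta s/n)^\eta]^s$. This is at most $2^{-s}$ and tends to zero for each fixed $s$, so its sum over $s$ tends to zero. Thus w.h.p. $e(Y)\le(1+\eta)|Y|$ whenever $|Y|\le\sigma n$.

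Let $U\subseteq S$ be the set of nodes with a positive term in (6). Let $J$ be the set of nodes of $S\setminus U$ with at least two neighbors in $U$, and put $x=\sum_{v\in J}(d_U(v)-1)\ge|J|$. Then

$$e(U)+x+|J|\le e(U\cup J)\le(1+\eta)(|U|+|J|).$$

Since $\eta|J|\le x/2$, we get $2e(U)+x\le2(1+\eta)|U|$. Therefore

$$\sum_{v\in U}d_S(v)\le2e(U)+x+|S\setminus U|\le(1+2\eta)|U|+|S|.\qquad∎$$

**Part (a).** By (6), $|N_G[W]|\ge\kappa|W|$ whenever $|N_G[W]|\le\sigma n$. Applying this $\tau$ times gives

$$|B(W)|\le\sigma n\quad\Longrightarrow\quad|B(W)|\ge(b-\tfrac12)|W|. \tag{7}$$

Suppose $(1-\epsilon)^\beta<\sigma/(4b^2)$. The number $m=|I_1|$ does not depend on $H$. It has mean $((1-\epsilon)^\beta+o(1))n$ and variance $O(n)$, so w.h.p. $m\le\sigma n/(4b^2)$.

Take any $H$ of maximum degree at most $b$. List the nodes of $\bigcup_tI_t\setminus I_1$ as $u_1,u_2,\dots$ in order of the first round they survive. Put $W_k=\{u_1,\dots,u_k\}$.

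If $u_j$ first survives in round $t\ge2$, then $B(u_j)\subseteq N_H[I_{t-1}]$, because $p=1$. In particular, $u_j$ has a cyber neighbor in $I_1\cup W_{j-1}$. Adding $u_j$ to that set enlarges its closed cyber neighborhood by at most $b-1$ nodes. Hence

$$|B(W_k)|\le|N_H[I_1\cup W_k]|\le(b+1)m+(b-1)k. \tag{8}$$

Suppose the list reaches length $k=2(b+1)m+1$. The right side of (8) is then at most $3b^2m+b\le\sigma n$. So (7) and (8) give $k/2\le(b+1)m$, a contradiction.

The list is therefore shorter, and (8) gives $|\bigcup_{t\ge1}S_t|\le3b^2m<n$. The system never heals. Consequently

$$\epsilon^*(D)\le1-\Big(\frac\sigma{4b^2}\Big)^{1/\beta}\le\frac{\ln(4b^2/\sigma)}b.$$

The middle expression is less than one. The stated bound follows from $\ln(4b^2)\le2\tau\ln(15\Delta)$ and $\ln(1/\sigma)\le5\tau(\Delta-1)^{\tau-1}\ln(15\Delta)$.

**Part (b).** Let $\nu=(1-\epsilon)(1-p\epsilon)^\Delta$, the probability that a given node is healthy after the first slot.

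**Lemma 3.** *Let $G$ be $\Delta$-regular, and let $\sigma'\in(0,1)$ and $\theta$ be constants. Suppose that one slot, started from any healthy set $S$ with $|S|\le\sigma'n$, leaves at most $\theta|S|$ healthy nodes in expectation. If $(D+1)\theta^\tau<1$ and $(D+1)\nu<\sigma'/2$, then the healing probability tends to zero uniformly over $H$ of maximum degree at most $D$.*

*Proof.* By Chebyshev's inequality, w.h.p. $|I_1|\le(\nu+o(1))n$, and hence $|S_1|\le\sigma'n/2$.

Given $S$, its nodes survive a slot independently. If $|S|\le\sigma'n$, the remaining healthy set $S'$ therefore satisfies

$$\mathbb E\,e^{z|S'|}\le e^{\phi(z)|S|}\quad(z>0),\qquad\text{where }\phi(z)=\theta(e^z-1).$$

Since $(D+1)\theta^\tau<1$, there is a $z>0$ for which the $\tau$-fold iterate of $\phi$ at $(D+1)z$ is at most $z$. We also have $|S_t|\le(D+1)|I_t|$. So the process $e^{z|S_t|}$, $t\ge1$, stopped when $|S_t|$ first exceeds $\sigma'n$, is a supermartingale. Given $|S_1|\le\sigma'n/2$, it is ever stopped with probability at most $e^{-z\sigma'n/2}$. ∎

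Let $q=1-p$. A node $v\in S$ survives a slot with probability $q^{\Delta-d_S(v)}$. By monotonicity and convexity in $d$,

$$q^{\Delta-d}\le q^\kappa+\frac{\max\{d-1-2\eta,\,0\}}\kappa\qquad(0\le d\le\Delta).$$

By (6), we may take $\sigma'=\sigma$ and $\theta=q^\kappa+1/\kappa$ in Lemma 3. For $D\le b-2$,

$$(D+1)\theta^\tau\le\frac{b-1}{b-1/2}\,(1+\kappa q^\kappa)^\tau.$$

This is less than one for large $\Delta$, since $b$ is polynomial in $\Delta$ and $q^\kappa$ is exponentially small.

The condition $(D+1)\nu<\sigma/2$ holds for all $\epsilon$ close enough to one. For $\tau=1$ we have $\sigma=(15\Delta)^{-5}$ and $\nu\le e^{-p\Delta\epsilon}$. The condition then holds for $\epsilon\ge7\ln\Delta/(p\Delta)$ when $\Delta$ is large. ∎

### C. Proof of Theorem 3

**Upper bound.** Put $\gamma=\delta/4$, and define $\xi$ by $(2\xi)^{\gamma/4}=1/4$. We claim that, for large $\Delta$, w.h.p. every set $U$ of $s\le\xi n/\Delta$ nodes has at least $(1-\gamma)\Delta s$ neighbors.

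Reveal the partners of the unpaired points of $U$ one at a time. Call a step bad if it hits $U$ or a node already hit. Each step is bad with conditional probability at most $z=2\Delta s/n$. A bad step uses at most two points of $U$, and every other step finds a new neighbor. A violation thus needs more than $\gamma\Delta s/2$ bad steps. For large $\Delta$, the probability of a violation at size $s$ is at most

$$\Big(\frac{2e\Delta}z\Big)^s2^{\Delta s}z^{\gamma\Delta s/2}\le\big[2e\Delta(2z^{\gamma/4})^\Delta\big]^s.$$

This is at most $2^{-s}$ and tends to zero for fixed $s$, which proves the claim.

Now let $|S|\le\xi n/4$, and let $U$ be the set of $v\in S$ with $d_S(v)\ge(1-\gamma)\Delta$. Any $s\le\xi n/\Delta$ nodes of $U$ have at least $(1-2\gamma)\Delta s$ neighbors in $S$. This is impossible for $s=\lfloor\xi n/\Delta\rfloor$. So $U$ is smaller than that, and $|U|\le|S|/((1-2\gamma)\Delta)$.

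Each other node of $S$ survives a slot with probability at most $(1-p)^{\gamma\Delta}$. In Lemma 3 we may thus take

$$\sigma'=\frac\xi4,\qquad\theta=\frac1{(1-2\gamma)\Delta}+(1-p)^{\gamma\Delta}.$$

For large $\Delta$ and $D\le(1-\delta)\Delta$, we have $(D+1)\theta<1$. Healing therefore fails w.h.p. once $(D+1)e^{-p\Delta\epsilon}<\xi/8$, which gives the upper bound.

**Lower bound.** Take $k=\lfloor D/2\rfloor\ge6$ independent uniform permutations $\pi_1,\dots,\pi_k$ of $V$. Let $H$ join each $v$ to each $\pi_i(v)$, ignoring loops. Put $\zeta=1/(15(\Delta+1)^3)$.

If a round turns the failed set $F$ into $F'$, then $\pi_i(F')\subseteq N_G[F]$ for all $i$. For $s\le\zeta n$, the probability that these inclusions hold for some pair of sets with $|F|=s$ and $|F'|=\lceil s/2\rceil$ is at most

$$\Big(\frac{en}s\Big)^{2s}\Big(\frac{(\Delta+1)s}n\Big)^{3s}=\Big(\frac{e^2(\Delta+1)^3s}n\Big)^s.$$

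The sum over $s$ again tends to zero. So w.h.p. every failed set of size at most $\zeta n$ is at least halved in each round.

Let $\epsilon$ be the claimed lower bound, which we may assume is positive. Since $\epsilon\le\ln\Delta/(p\Delta)$, we have $\nu\sim e^4\ln\Delta/D$ as $\Delta\to\infty$. With $k\ge D/3$, this gives $e^{-k\nu/2}<\zeta$ for large $\Delta$.

W.h.p. $|I_1|\ge\nu n/2$, and $I_1$ is independent of $H$. Given such an $I_1$, each event $\{\pi_i(v)\notin I_1\text{ for all }i\}$ has probability at most $e^{-k\nu/2}$, and these events are pairwise nonpositively correlated. By Chebyshev's inequality, w.h.p. at most $\zeta n$ nodes are failed after round one. The system then heals. By averaging, some fixed $H$ does at least as well as the random one. ∎

### D. Proof of Theorem 4

Put $\mu=(1+\alpha)/2\in[3/4,1)$. Implied constants depend only on $\Delta,\tau,C_0,\alpha$. Let $X^\circ=\{v:B(v)\subseteq X\}$. Since degrees are bounded, $|B(X)\setminus X^\circ|=O(\partial X)$.

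**Step 1: districts.** Bisect $V$ recursively down to single nodes. At each split, put first the half with fewer edges to the outside of the set being split. This orders $V$. Choose a depth with $K=\Theta(n^{1-\mu})$ sets, call these sets *districts*, and index them cyclically. Each district $P$ has $|P|=\Theta(n^\mu)$ and $\partial P=O(n^\alpha)$.

Let $P_k$ be the first $k$ nodes of $P$. We claim that

$$\partial P_k=O(k^\mu). \tag{9}$$

If $T'$ is the first half of a set $T$, then $\partial T'\le\partial T/2+C_0|T|^\alpha$. Starting from $P$, pass to first halves until reaching the smallest set $T$ that contains $P_k$. Then $|T|<2k$. Summing the recursion, and using $\alpha<1$ and $\alpha-\mu=\mu-1$, gives

$$\partial T=O\big(k\,\partial P/|P|+k^\alpha\big)=O(kn^{\mu-1}+k^\alpha)=O(k^\mu).$$

The edges from $P_k$ to $T\setminus P_k$ are cut along one branch of the recursion, so they number $O(k^\alpha)$. This proves (9).

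**Step 2: cells.** Cut $P$ into consecutive intervals $J_1,J_2,\dots$ of length $w$, ignoring any remainder. Consider the edges between different intervals among the first $h$. Those cut when splitting a set of more than $\sqrt w$ nodes number

$$O\big(hw\cdot(\sqrt w)^{\alpha-1}\big)=O(hw^\mu).$$

The others join nodes at most $\sqrt w$ apart in the order, so they number $O(h\sqrt w)$. Together with (9), this gives $\sum_{i\le h}\partial J_i=O(hw^\mu)$.

Fix a constant $w$ so large that, for every $h$, at least half of $J_1,\dots,J_h$ satisfy

$$|B(J_i)\setminus J_i^\circ|\le w. \tag{10}$$

For each such interval that has a successor, put $A=J_i$. Form a set $A'$ of size $w$ by padding $B(A)\setminus A$ with *filler* nodes from $J_{i+1}\setminus B(A)$. Call $Q=A\cup A'$ the *cell* of index $i$. By (10), $|B(A)\setminus A|\le|A^\circ|$. Choose a perfect matching between $A$ and $A'$ that matches $B(A)\setminus A$ into $A^\circ$.

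Scan the cells of the district in order. Keep a cell if it is at distance greater than $\tau$ from all cells kept before it. Each node lies in $O(1)$ cells, so each kept cell excludes $O(1)$ others. For large $h$, therefore, $\Theta(h)$ kept cells have index at most $h$.

**Step 3: chains.** Group the kept cells, in order, into *chains*. The $j$th chain has $L_j=\lceil\ln^2(j+2)\rceil$ cells, and leftover cells are dropped. A chain $R$ is *enclosed at $k$* if $B(R)\subseteq P_k$. For some $c>0$ and all sufficiently large $k\le|P|$:

(i) At least $ck/\ln^2k$ chains are enclosed at $k$.

(ii) Chains not enclosed at $k$ have $O(k^\mu\ln^2k)$ nodes in $P_k$ in total.

(iii) Only $O(k/\ln^2k)$ chains meet $P_k$.

To prove these, call a kept cell *early* if its index is at most $k/w$. Call it *exceptional* if it is early and $B(Q)\not\subseteq P_k$, or if it is not early and meets $P_k$. Apart from at most two indices, an exceptional cell of index $i$ has a node of $J_i\cup J_{i+1}$ within distance $2\tau$ of an edge leaving $P_k$. By (9), there are $O(k^\mu)$ exceptional cells.

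The $\Theta(k)$ early cells fill $\Theta(k/\ln^2k)$ chains and part of at most one more. Each of these chains has $O(\ln^2k)$ cells. A chain of early, nonexceptional cells is enclosed. A chain with no early cell meets $P_k$ only in exceptional cells. Statements (i)–(iii) follow.

**Step 4: links.** Let $s$ be a large constant, and call $P_s$ the *seed* of the district. Discard the chains that meet $P_s$ or are not enclosed at $|P|$. From now on, "chain" means a remaining chain, with its original index. Nodes of $P\setminus P_s$ in no chain are *ordinary*.

In a chain with cells $(A_1,A_1'),\dots,(A_L,A_L')$, link $A_i$ to $A_i'$ by the matching of Step 2. Link $A_i'$ to $A_{i+1}$ by any perfect matching. This creates $w$ paths from the *entry* $A_1$ to the *exit* $A_L'$.

Give one port to each node of $P_s^\circ$, each exit node, and each ordinary node. A port is *available at $k$* if its owner is one of the following:

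- a node of $P_s^\circ$;
- an exit node of a chain enclosed at $k$;
- an ordinary node $v$ such that $B(v)\subseteq P_k$ and every chain meeting $B(v)$ is enclosed at $k$.

A port available at $k$ stays available at every larger $k$.

First serve the $O(s^\mu)$ nodes of $P_s\setminus P_s^\circ$ from $P_s^\circ$. Then, for $k=s,\dots,|P|-1$, if node $k+1$ is ordinary, serve it from a port available at $k$.

To see that this is possible, suppose the ordinary nodes of $P_k$ have been served. Each of them has used one port and owns one. By (9) and (ii), all but $O(k^\mu\ln^2k)$ of the ports they own are available at $k$. By (i), and by (iii) applied at $s$, the number of unused available ports is at least

$$s-O(s^\mu)-O\Big(\frac s{\ln^2s}\Big)+\frac{ck}{\ln^2k}-O(k^\mu\ln^2k)\ \ge\ 1+\frac{ck}{2\ln^2k}.$$

The inequality holds for all $k\ge s$ once $s$ is large enough. So the procedure never stalls, and it ends with $\Omega(n^\mu/\ln^2n)$ unused available ports.

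Direct the links from port to served node, and along each chain from entry to exit. Links between ordinary nodes point forward in the order. The links of a district thus form disjoint directed paths, each starting in $P_s^\circ$ or at an entry. An unused port can only lie at the end of such a path.

Call a chain *short* if its index is at most $\sqrt n$, and *long* otherwise. Only $O(\sqrt n)$ paths start in the seed or in a short chain. Using available ports at the ends of the other paths, serve the whole seed and all entries of short chains in the next district. This takes $O(\sqrt n)$ ports, which we have because $\mu>1/2$.

Every degree is now at most two. Each link between districts lies at one end of a path whose other end, an entry node of a long chain, has degree one. So there are no cycles. Join the resulting paths end to end to form the ring $H$.

**Step 5: healing a chain.** Call a node *restored* if it lies in $S_t$ for all large $t$. Call it *safe* if every node of its ball $B(v)$ is restored. By (1), the cyber neighbors of a safe node are restored. Call a chain *live* if $B(A)$ is intact for one of its cells $(A,A')$.

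*Claim.* Suppose $B(R)\setminus R$ is restored. If the chain $R$ is live or its entry is restored, then all nodes of $R$ are safe.

Consider a cell $Q=A\cup A'$ of $R$. The other cells are at distance greater than $\tau$, so $B(Q)\setminus Q$ is restored.

- Suppose $A$ is restored. Then $A^\circ$ is safe, so $B(A)\setminus A$ is restored. Hence $A$ is safe and $A'$ is restored.
- Suppose $A'$ is restored. The balls of the fillers miss $A$, so the fillers are safe. Their partners include $A\setminus A^\circ$, which is therefore restored. The balls of all nodes of $A'$ miss $A^\circ$. Hence $A'$ is safe and $A$ is restored.

In either case all of $Q$ is safe. This restores the adjacent half of each neighboring cell, so restoration spreads along the chain in both directions. It remains to start it. A restored entry does so directly. If $B(A)$ is intact, then $B(A)\subseteq N_H[A]$ and (1) show that $A$ survives every round. This proves the claim.

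**Step 6: healing the network.** Say that a district is *started* if its seed is restored and each of its chains is live or has a restored entry.

A started district is entirely restored. Indeed, suppose inductively that the ordinary nodes of $P_k$ are restored. If $R$ is enclosed at $k$, then $B(R)\setminus R$ consists of seed nodes and ordinary nodes of $P_k$. By the claim, $R$ is safe. All ports available at $k$ then belong to safe nodes, so node $k+1$ is restored if it is ordinary. At $k=|P|$, this restores the whole district. It also restores the seed and the short-chain entries of the next district.

Put $r=(1-\epsilon)^{2w}$. The cells are disjoint and have $2w$ nodes each, so chain $j$ fails to be live with probability at most $e^{-rL_j}$. With probability at least $1-ne^{-r(\ln n)^2/4}$, all long chains in all districts are live. On this event, one started district starts the next, and hence all of them.

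An intact seed is restored, because $P_s\subseteq N_H[P_s^\circ]$. A district has an intact seed and all its chains live with probability at least

$$(1-\epsilon)^s\prod_{j\ge1}\big(1-e^{-rL_j}\big).$$

This is a positive constant, since $\sum_je^{-rL_j}$ converges. These events are independent across the $K\to\infty$ districts. So w.h.p. some district is started, and the system heals. ∎
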